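# Finding Third-Order Stationary Points in Constrained Minimization: An Inscribed Ellipsoid Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hallak and Teboulle bound the number of iterations needed to find an approximate second-order stationary point on a closed convex set, but each of their iterations solves a problem that is NP-hard in general. We give a deterministic method that reaches one order higher and accesses the feasible set only through projections. Suppose that the objective is bounded below, that its third derivative has a known Lipschitz constant, and that a ball inside the feasible set is given. The method then satisfies the feasible-direction optimality conditions of orders one, two and three to accuracy $\epsilon$ after $\mathrm{poly}(n)\,\epsilon^{-4}$ derivative evaluations, and polynomially many projections, eigendecompositions and real arithmetic operations. It needs neither a barrier function nor strict complementarity. With only a Lipschitz Hessian, it attains the first two orders in $\mathrm{poly}(n)\,\epsilon^{-3}$ evaluations. For higher orders, under corresponding smoothness, it reduces the task to minimizing polynomials over a Euclidean ball. We also show that limit points of the Hallak–Teboulle method need not be second-order stationary.

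**Keywords:** feasible direction methods, third-order necessary optimality conditions, constrained optimization, complexity analysis.

## 1 Introduction

We study the cost of approximately satisfying high-order necessary optimality conditions for the problem

$$\inf\{f(x):x\in C\},\tag{P}$$

under the following standing assumptions:

- $C\subseteq\mathbb R^n$ is closed and convex, and contains a given ball with center $x^0$ and radius $\rho_0>0$. Section 5.1 explains how to obtain such a ball, within the affine hull of $C$ if necessary.
- For some $p\ge2$, the function $f$ is $p$ times continuously differentiable, and $\nabla^pf$ is Lipschitz continuous on $C$, in the operator norm, with a known constant $L>0$.
- $f_*:=\inf_C f>-\infty$. We write $\Delta=f(x^0)-f_*$.

Without constraints, cubic regularization finds approximate second-order points [16], and Anandkumar and Ge [2] find approximate third-order points in randomized polynomial time. Methods for constrained problems fall broadly into two groups.

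The first group delegates a nonconvex problem over $C$ to an oracle. The Two-Directions (TD) method of Hallak and Teboulle minimizes the Hessian form over the feasible directions of nonpositive slope. It reaches accuracy $\epsilon$ in the first two orders within $O(\epsilon^{-3})$ iterations [8, Theorem 4.2]. Related methods appear in [14, 17, 18]. Their subproblems are tractable for special sets, but even testing approximate second-order stationarity of a given point is NP-hard [17]. Cartis, Gould and Toint [5, 6] treat every order, with a different optimality measure, by globally minimizing Taylor polynomials over the intersection of $C$ with a ball.

The second group uses tractable steps and states its guarantees for other second-order conditions. These concern the null space of the active constraints [13] (see also [11]), or the Hessian scaled by a barrier function [7, 9, 19]. The passage from the null-space condition to the full condition in [13] uses strict complementarity. We know of no earlier polynomial bound on the work needed for third-order stationarity over general convex sets, or even over general polyhedra.

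Our main result is such a bound. The *Inscribed Ellipsoid (IE)* method compares with TD as follows. Here $\epsilon_j$ is the tolerance at order $j$, and constants depending on the problem data other than $n$ are suppressed.

| Method | Lipschitz derivative | Orders | Derivative evaluations | Operations involving $C$ |
|---|---|---|---|---|
| TD [8] | second | 1, 2 | $\epsilon^{-3}$ (common tolerance) | nonconvex quadratic problems |
| IE, $p=2$ | second | 1, 2 | $\epsilon_1^{-3/2}+n^9\epsilon_2^{-3}$ | polynomially many projections |
| IE, $p=3$ | third | 1, 2, 3 | $\epsilon_1^{-4/3}+n^6\epsilon_2^{-2}+n^{24}\epsilon_3^{-4}$ | polynomially many projections |

Unlike TD, the IE method uses the constant $L$, and its evaluation count depends on $n$. We have not optimized the powers of $n$.

The method maintains an ellipsoid inside $C$, centered at the current point, and trades objective value against the logarithm of its volume. A *stretching step* moves the center along a feasible direction and lengthens the ellipsoid in that direction. When no such step is available, an $O(n^{3/2})$-fold dilation of the ellipsoid covers all short feasible directions of nonpositive slope. A *probing step* then bounds the second and third derivatives along all these directions by testing $O(n^3)$ points of the ellipsoid. The method chooses a point that comes with a certificate, so the hardness of testing an arbitrary point is no obstacle.

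Several ingredients have precedents. Rounding a convex body by increasing a determinant is used by Lenstra [12] and in the barycentric spanners of [3]. Our containment property parallels that of the Dikin ellipsoid of a self-concordant barrier [15]. Regularized Taylor models come from [4, 16]. Examining the cubic term where the Hessian is small is the idea of [2], and polarization is standard in polynomial optimization [10].

**Paper Outline.** Section 2 states the optimality conditions, and Section 3 describes the method. Section 4 proves the complexity bounds and extends the analysis to higher orders. Section 5 discusses implementation and limit points.

## 2 Preliminaries

Let $\mathcal B$ be the closed Euclidean unit ball, $\mathrm P_C$ the projection onto $C$, and $e_1,\dots,e_n$ the standard basis. Put $\log^+t=\max\{\log t,0\}$. For $x\in C$ and $r>0$, the feasible directions of length at most $r$ form the set

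$$D_{x,r}=\{d\in\mathbb R^n:x+d\in C,\ \|d\|\le r\}.$$

We write $f^{(j)}(x;d)=\nabla^jf(x)[d,\dots,d]$, and use $f',f'',f'''$ for $j=1,2,3$.

**Lemma 2.1** (Necessary optimality conditions). *If $x$ is a local minimizer of (P), then for every $1\le j\le p$ and $d\in D_{x,r}$,*

$$f^{(i)}(x;d)\le0\ \text{ for all }1\le i<j\quad\Longrightarrow\quad f^{(j)}(x;d)\ge0.\tag{2.1}$$

*Proof.* Otherwise the first nonzero derivative of $t\mapsto f(x+td)$ at $0$ is negative. ∎

A point satisfying (2.1) for $j=1,2$ is a *second-order stationary point* in the sense of [8]. If it also satisfies (2.1) for $j=3$, we call it *third-order stationary*.

**Example 2.1.** For $f(x)=-x_1x_2x_3$ on $[0,1]^3$, the origin is second-order stationary. It is not third-order stationary, as positive multiples of $(1,1,1)$ show.

## 3 An Inscribed Ellipsoid Method for Third-Order Optimality

### 3.1 Models and Probes

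The method has one accuracy parameter, a radius $\rho>0$. Set

$$\eta=L\rho^{p+1}.$$

For an *anchor* $z\in C$, let $T_z$ be the Taylor polynomial of $f$ of degree $p$ at $z$. The *model* at $z$ is

$$m_z(y)=T_z(y)+\frac{\eta}{\rho^2}\|y-z\|^2 .$$

We write $m$ for the model at the current anchor.

**Definition 3.1** (Admissible state). A triple $(x,A,z)\in C\times\mathbb R^{n\times n}\times C$ is *admissible* if

$$x+A\mathcal B\subseteq C,\qquad \det A>0,\qquad \|A\|\le\rho,\qquad\|x-z\|\le2\rho .$$

Given an admissible state, define

$$q(b)=m\left(x+\tfrac12Ab\right)-m(x),\qquad H=\nabla^2q(0).$$

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $H$, with eigenvalues $\lambda_i$, and let $\lambda_i^+=\max\{\lambda_i,0\}$. The *probe set* is

$$\mathcal W=\left\{\tfrac13(\pm w_i\pm w_j\pm w_k):1\le i,j,k\le n\right\},\qquad w_i=\frac{v_i}{\sqrt{1+\lambda_i^+/\eta}}.\tag{3.1}$$

The signs are chosen independently and indices may repeat. Thus $\mathcal W$ is a symmetric subset of $\mathcal B$ with at most $8n^3$ elements, and it contains each $\pm w_i$.

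### 3.2 The Inscribed Ellipsoid Method

**Algorithm 1:** Inscribed Ellipsoid method (IE)

**Input.** $x^0,\rho_0,L,\rho$. Set $x=z=x^0$ and $A=\min\{\rho,\rho_0\}I$.

**General step.** Perform the first of the following updates that applies, and repeat. If none applies, stop and return $x$.

*Step 1 (new model).* If $\|x-z\|>\rho$, set $z\leftarrow x$.

*Step 2 (stretch).* For each $u\in\{\pm e_1,\dots,\pm e_n\}$, compute

$$c_u=\nabla m(x)-\frac{\eta}{2n}A^{-T}u,\qquad \bar d_u=\mathrm P_C\Big(x-\frac{\rho^2}{4\eta}c_u\Big)-x,\qquad d_u=\frac{\bar d_u}{\max\{1,\|\bar d_u\|/\rho\}}.$$

The step applies if $\langle c_u,d_u\rangle\le-4\eta$ for some $u$. In that case fix $d=d_u$. Then replace $u$ by $-u$ if necessary, so that $\beta:=\langle u,A^{-1}d\rangle\ge0$. Let $t$ minimize

$$\psi(t)=m(x+td)-m(x)+3\eta t-\frac{3\eta\beta}{4n}\,t\qquad\text{over}\quad 0\le t\le\bar t:=\frac1{6+2\beta},$$

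and set

$$x\leftarrow x+td,\qquad A\leftarrow(1-2t)A+t\,du^T .$$

*Step 3 (probe).* If $q(b)\le-\eta$ for some $b\in\mathcal W$, set $x\leftarrow x+\frac12Ab$ and then $A\leftarrow\frac12A$.

**Remark 3.1.** (i) The function $f$ and its derivatives are evaluated only at the anchors.

(ii) Since $C$ is convex, $d_u\in D_{x,\rho}$.

(iii) For $p\le3$, the line search in Step 2 has a closed-form solution.

## 4 Analysis of the IE Method

### 4.1 Building Blocks

We measure the violation of (2.1) as in [8].

**Definition 4.1** (Optimality measures). Fix $r>0$. For $x\in C$ and $1\le j\le p$, let

$$Q_j(x)=-\min\left\{f^{(j)}(x;d):d\in D_{x,r},\ f^{(i)}(x;d)\le0\text{ for all }1\le i<j\right\}.$$

Each $Q_j(x)$ is nonnegative, and it vanishes exactly when (2.1) holds at order $j$. The function $Q_2$ is the second-order measure of [8]. When TD uses projected gradient steps of size $\gamma>0$, its first-order and overall measures are

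$$S(x)=\|\mathrm P_C(x-\gamma\nabla f(x))-x\|,\qquad\mathcal E(x)=\max\{S(x),Q_2(x)\}.$$

We first compare the model with the objective.

**Lemma 4.1** (Model error). *Let $y,z\in C$.*

*(i) If $\|y-z\|\le2\rho$, then*

$$\frac{2\eta}{3\rho^2}\|y-z\|^2\le m_z(y)-f(y)\le\frac{4\eta}{3\rho^2}\|y-z\|^2,\qquad\|\nabla^2m_z(y)-\nabla^2f(y)\|\le\frac{4\eta}{\rho^2}.$$

*(ii) If $\|y-z\|\le\rho$ and $\|d\|\le\rho$, then $|m_z^{(j)}(y;d)-f^{(j)}(y;d)|\le3\eta$ for $1\le j\le p$.*

*Proof.* Taylor's theorem on the segment $[z,y]\subseteq C$ gives

$$\|\nabla^jf(y)-\nabla^jT_z(y)\|\le\frac{L\|y-z\|^{p+1-j}}{(p+1-j)!},\qquad0\le j\le p.$$

For (i), take $j=0$ and $j=2$, and use $2^{p-1}/(p+1)!\le1/3$ and $2^{p-1}/(p-1)!\le2$. In (ii), the Taylor error is at most $\eta$, and the quadratic term added to $T_z$ contributes at most $2\eta$. ∎

The next lemma shows that, when the ellipsoid cannot be stretched, the slope of a feasible direction controls its length relative to the ellipsoid.

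**Lemma 4.2** (Containment). *Suppose that the state is admissible and that neither Step 1 nor Step 2 applies. Then every $d\in D_{x,\rho}$ satisfies*

$$\frac{\eta}{2n}\|A^{-1}d\|_\infty\le f'(x;d)+8\eta.\tag{4.1}$$

*In particular, $f'(x;d)\ge-8\eta$, and*

$$f'(x;d)\le\eta\quad\Longrightarrow\quad\|2A^{-1}d\|\le36n^{3/2}.\tag{4.2}$$

*Proof.* Fix $u$, and write $c=c_u$, $\bar d=\bar d_u$ and $s=\rho^2/(4\eta)$. The variational inequality for the projection gives

$$s\langle c,d-\bar d\rangle\ge\|\bar d\|^2-\langle\bar d,d\rangle\qquad\text{for all }d\in C-x.\tag{4.3}$$

Taking $d=0$ yields $s\langle c,\bar d\rangle\le-\|\bar d\|^2$. If $\|\bar d\|>\rho$, then $\langle c,d_u\rangle\le-\rho\|\bar d\|/s\le-4\eta$, and Step 2 would apply. Hence $\bar d=d_u$ and $\langle c,\bar d\rangle>-4\eta$.

For $d\in D_{x,\rho}$, the right-hand side of (4.3) is at least $-\|d\|^2/4\ge-s\eta$. Therefore $\langle c,d\rangle\ge-5\eta$, that is,

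$$\frac{\eta}{2n}\langle u,A^{-1}d\rangle\le m'(x;d)+5\eta.$$

Since Step 1 does not apply, Lemma 4.1(ii) gives $m'(x;d)\le f'(x;d)+3\eta$. Maximizing over $u$ proves (4.1). If $f'(x;d)\le\eta$, then $\|A^{-1}d\|_\infty\le18n$, and (4.2) follows. ∎

The ellipsoid is symmetric about $x$, so probes can be made in opposite directions. This separates the even and odd parts of the model.

**Lemma 4.3** (Unsuccessful probes). *Let $p\le3$, and write*

$$q(b)=\langle g,b\rangle+\tfrac12\langle Hb,b\rangle+\tfrac16R[b,b,b]$$

*with $R$ symmetric and trilinear. If $q>-\eta$ on $\mathcal W$, then $H\succeq-2\eta I$, and every $b\in\mathbb R^n$ satisfies*

$$|R[b,b,b]|\le41\,\eta\,n^{3/2}\Big(3\|b\|^2+\frac{\langle Hb,b\rangle}{\eta}\Big)^{3/2}.\tag{4.4}$$

*Proof.* If $\lambda_i<0$, then $\pm v_i\in\mathcal W$, so $\lambda_i=q(v_i)+q(-v_i)>-2\eta$. This proves the first claim. It also shows that $H^+:=\sum_i\lambda_i^+v_iv_i^T$ satisfies $H\preceq H^+\preceq H+2\eta I$.

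By (3.1), $\langle H^+w_i,w_i\rangle\le\eta$. Convexity then gives $\langle Hb,b\rangle\le\langle H^+b,b\rangle\le\eta$ for all $b\in\mathcal W$. Let $o(b)=\langle g,b\rangle+\frac16R[b,b,b]$ be the odd part of $q$. Since $q(\pm b)=\frac12\langle Hb,b\rangle\pm o(b)>-\eta$ on $\mathcal W$, we obtain

$$|o(b)|\le\tfrac32\eta\qquad\text{for all }b\in\mathcal W.$$

For any indices $i,j,k$, not necessarily distinct, polarization gives

$$\frac18\sum_{\sigma\in\{\pm1\}^3}\sigma_1\sigma_2\sigma_3\;o\Big(\frac{\sigma_1w_i+\sigma_2w_j+\sigma_3w_k}{3}\Big)=\frac1{27}R[w_i,w_j,w_k].$$

Hence $|R[w_i,w_j,w_k]|\le41\eta$.

Now write an arbitrary $b$ as $\sum_i\alpha_iw_i$. Then

$$\|\alpha\|^2=\|b\|^2+\frac{\langle H^+b,b\rangle}{\eta}\le3\|b\|^2+\frac{\langle Hb,b\rangle}{\eta}.$$

Since $|R[b,b,b]|\le41\eta\|\alpha\|_1^3\le41\eta\,n^{3/2}\|\alpha\|^3$, we obtain (4.4). ∎

### 4.2 Convergence Properties of the IE Method

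We measure progress by the potential

$$\Phi(x,A,z)=m_z(x)-\frac\eta n\log\det(A/\rho).$$

We also use the constants

$$\Theta=\frac\Delta\eta+\log^+\frac{\rho}{\rho_0},\qquad\ell=\max\left\{\|\nabla^2f(y)\|:y\in C,\ \|y-x^0\|\le(2+3\Theta)\rho\right\},\qquad\Gamma=16n+\frac{2\ell\rho^2}{\eta}.$$

The method does not need to know them.

**Lemma 4.4** (Sufficient decrease). *Let $p\ge2$. The following statements hold, and they remain true if Step 3 uses any subset of $\mathcal B$ in place of $\mathcal W$.*

*(i) Every state is admissible, and $f_*\le f(x)\le\Phi\le f_*+\eta\Theta$.*

*(ii) Step 1 is performed at most $\frac32\Theta$ times.*

*(iii) Every update decreases $\Phi$ by at least $\eta/\Gamma$.*

*Proof.* The initial state is admissible and has $\Phi=f_*+\eta\Theta$. In an admissible state, $\det(A/\rho)\le1$, and $m(x)\ge f(x)$ by Lemma 4.1(i). Thus $\Phi\ge f(x)$.

We examine each update from an admissible state, marking new values by $+$. Steps 2 and 3 start with $\|x-z\|\le\rho$ and move $x$ by at most $\rho$, so they preserve $\|x-z\|\le2\rho$.

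*Step 1* preserves admissibility. It lowers $\Phi$ by $m(x)-f(x)\ge\frac23\eta$.

*Step 3* preserves admissibility because $x^++A^+\mathcal B\subseteq x+A\mathcal B$. It lowers $\Phi$ by at least $(1-\log2)\eta\ge\eta/4$.

*Step 2.* For $b\in\mathcal B$,

$$x^++A^+b=(1-2t)(x+Ab)+2t\Big(x+\frac{1+\langle u,b\rangle}{2}\,d\Big),$$

which is a convex combination of points of $C$. Also $\|A^+\|\le(1-2t)\rho+t\rho\le\rho$. The rank-one determinant formula and $\beta\ge0$ give

$$\frac{\det A^+}{\det A}=(1-2t)^{n-1}(1-2t+t\beta)\ge(1-2t)^n(1+t\beta)>0.$$

So the new state is admissible. Since $t\le\frac16$ and $t\beta\le\frac12$, we have $\log(1-2t)\ge-3t$ and $\log(1+t\beta)\ge\frac34t\beta$. Therefore

$$\Phi^+-\Phi\le\psi(t)=\min_{[0,\bar t]}\psi\le\psi(0)=0.\tag{4.5}$$

This proves (i) and (ii).

For (iii), only Step 2 remains, because $\Gamma\ge16$. Consecutive anchors are at most $2\rho$ apart. By (ii), the segment $[x,x+d]$ therefore lies within distance $(2+3\Theta)\rho$ of $x^0$. Lemma 4.1(i) then gives

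$$\psi''\le M:=\ell\rho^2+4\eta\qquad\text{on }[0,\bar t].$$

The test in Step 2 yields $m'(x;d)-\frac{\eta}{2n}\beta\le-4\eta$, since the possible change of sign of $u$ only lowers the left-hand side. Hence

$$\psi'(0)\le-\omega,\qquad\text{where }\ \omega=\eta\Big(1+\frac{\beta}{4n}\Big),\qquad\omega\bar t=\frac{\eta\,(4n+\beta)}{8n\,(3+\beta)}\ge\frac{\eta}{8n}.$$

Evaluating the bound $\psi(t)\le-\omega t+\frac12Mt^2$ at $t=\min\{\bar t,\omega/M\}$ gives

$$\min_{[0,\bar t]}\psi\le-\frac12\min\Big\{\omega\bar t,\frac{\omega^2}{M}\Big\}\le-\min\Big\{\frac{\eta}{16n},\frac{\eta}{8+2\ell\rho^2/\eta}\Big\}\le-\frac\eta\Gamma .$$

Together with (4.5), this proves (iii). ∎

We can now state the main result. Its part (iii) also covers directions whose lower-order derivatives are slightly positive.

**Theorem 4.1** (Termination and stationarity). *Under the standing assumptions, let $p\in\{2,3\}$, $\rho>0$ and $\kappa=1200n^3$.*

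*(i) The IE method stops after at most $\Gamma\Theta$ updates. It evaluates $f$ and its first $p$ derivatives at no more than $1+\frac32\Theta$ points, all in $C$.*

*(ii) Its output $x$ lies in $C$, and $f(x)\le f(x^0)+\eta\log^+(\rho/\rho_0)$.*

*(iii) For every $1\le j\le p$ and every $d\in D_{x,\rho}$,*

$$f^{(i)}(x;d)\le\eta\ \text{ for all }1\le i<j\quad\Longrightarrow\quad f^{(j)}(x;d)\ge-8\kappa^{j-1}\eta .$$

*Proof.* Parts (i) and (ii) follow from Lemma 4.4. At termination no step applies, so Lemmas 4.1(ii), 4.2 and 4.3 are all available. Lemma 4.2 gives (iii) for $j=1$.

Let $f'(x;d)\le\eta$ and put $b=2A^{-1}d$. By (4.2), $\|b\|^2\le1296n^3$. Since $q(tb)=m(x+td)-m(x)$ for all $t$,

$$m''(x;d)=\langle Hb,b\rangle,\qquad m'''(x;d)=R[b,b,b].$$

Consequently,

$$f''(x;d)\ge\langle Hb,b\rangle-3\eta\ge-(2592n^3+3)\eta\ge-8\kappa\eta,$$

which is the case $j=2$.

Finally, let $p=3$ and suppose also that $f''(x;d)\le\eta$. Then $\langle Hb,b\rangle\le4\eta$, and so

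$$3\|b\|^2+\frac{\langle Hb,b\rangle}{\eta}\le3888n^3+4\le63^2n^3 .$$

By (4.4) and Lemma 4.1(ii),

$$|f'''(x;d)|\le(41\cdot63^3n^6+3)\eta\le8\kappa^2\eta.\qquad∎$$

**Theorem 4.2** (Rate and complexity). *Under the standing assumptions, let $p\in\{2,3\}$, and let $x$ be the output of the IE method.*

*(i) If $\rho\le r$, then*

$$Q_j(x)\le8\kappa^{j-1}Lr^j\rho^{p+1-j}\quad(1\le j\le p),\qquad S(x)\le\max\Big\{\sqrt{8\gamma\eta},\ \frac{8\gamma\eta}{\rho}\Big\}.$$

*(ii) Given $\epsilon_1,\dots,\epsilon_p>0$, choose*

$$\rho=\min\Big\{r,\ \min_{1\le j\le p}\Big(\frac{\epsilon_j}{8\kappa^{j-1}Lr^j}\Big)^{\frac1{p+1-j}}\Big\}.$$

*Then $Q_j(x)\le\epsilon_j$ for every $j\le p$, and the number of evaluation points is at most*

$$1+\frac32\log^+\frac r{\rho_0}+\frac{3\Delta}{2L}\max\Big\{r^{-(p+1)},\ \max_{1\le j\le p}\Big(\frac{8\kappa^{j-1}Lr^j}{\epsilon_j}\Big)^{\frac{p+1}{p+1-j}}\Big\}.$$

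*(iii) The remaining work consists of at most $\Gamma\Theta+1$ rounds. Each uses at most $2n$ projections, one symmetric eigendecomposition and $O(n^4)$ arithmetic operations, including square roots. For the radius in (ii), $\Gamma\Theta$ is bounded by a polynomial in*

$$n,\quad\max_j\epsilon_j^{-1},\quad\Delta,\quad L^{\pm1},\quad r^{\pm1},\quad\log^+(r/\rho_0),\quad\max_{2\le j\le p}\|\nabla^jf(x^0)\| .$$

*Proof.* (i) Let $d$ be feasible in the definition of $Q_j(x)$. Theorem 4.1(iii) applies to $(\rho/r)d$, and homogeneity gives $f^{(j)}(x;d)\ge-8\kappa^{j-1}\eta\,(r/\rho)^j$.

For the bound on $S=S(x)$, we may assume $S>0$. The direction $d=\mathrm P_C(x-\gamma\nabla f(x))-x$ satisfies $\gamma f'(x;d)\le-S^2$. Applying the case $j=1$ of Theorem 4.1(iii) to $\min\{1,\rho/S\}\,d$ gives $\min\{S^2,\rho S\}\le8\gamma\eta$.

(ii) Substitute $\rho$ into part (i) and into Theorem 4.1(i).

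(iii) Expressing a cubic polynomial in the basis $w_1,\dots,w_n$ takes $O(n^4)$ operations. Each probe then takes $O(1)$ operations, because it has at most three nonzero coordinates. The other arithmetic in a round costs $O(n^3)$. The number of rounds is bounded by Theorem 4.1(i). Finally, with $\delta=(2+3\Theta)\rho$, Taylor's theorem gives

$$\ell\le\sum_{j=2}^p\frac{\|\nabla^jf(x^0)\|\,\delta^{j-2}}{(j-2)!}+\frac{L\delta^{p-1}}{(p-1)!}.$$

So $1/\eta$, $\Theta$, $\ell$ and $\Gamma$ are all polynomially bounded in the listed quantities. ∎

For a fixed problem and a budget of $K$ evaluations, one may take $\eta$ of order $1/K$. With $p=2$, this gives $\mathcal E(x)=O(K^{-1/3})$, the rate of [8, Theorem 4.2], without its NP-hard subproblem. With $p=3$, it gives

$$Q_1(x)=O(K^{-3/4}),\qquad\mathcal E(x)=O(K^{-1/2}),\qquad Q_3(x)=O(K^{-1/4}).$$

### 4.3 Higher Orders

Among the lemmas above, only Lemma 4.3 uses $p\le3$. At every order, therefore, the feasible set can be handled by projections alone, leaving a nonconvex subproblem over the unit ball.

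**Theorem 4.3** (Reduction to a ball). *Under the standing assumptions, let $p\ge2$, and suppose that $\nabla^jf$ is $L$-Lipschitz on $C$ for every $2\le j\le p$. Let $\rho\le\min\{1,r\}$. Run the IE method with $\mathcal B$ in place of $\mathcal W$, using an oracle that globally minimizes the polynomial $q$ over $\mathcal B$. Then parts (i) and (ii) of Theorem 4.1 hold, and*

$$Q_j(x)\le5\,j!\,(36n^{3/2}r)^jL\rho\qquad(1\le j\le p).$$

*In particular, for fixed $p,L,r,\Delta$ and $\rho_0$, the accuracy $\max_{j\le p}Q_j(x)\le\epsilon\le1$ is reached with $\mathrm{poly}(n)\,\epsilon^{-(p+1)}$ evaluations.*

*Proof.* Parts (i) and (ii) again follow from Lemma 4.4. Lemma 4.2 gives $Q_1(x)\le8Lr\rho^p$, which settles $j=1$.

At termination, every $y\in x+\frac12A\mathcal B$ satisfies $m(y)>m(x)-\eta$ and $\|y-z\|\le\frac32\rho$. By Lemma 4.1(i),

$$f(y)\ge m(y)-3\eta\ge f(x)-4\eta.\tag{4.6}$$

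Let $2\le j\le p$, and let $d$ be feasible in the definition of $Q_j(x)$. Put

$$\tau=\frac1{36n^{3/2}},\qquad h=\tau\rho^{(p+1)/(j+1)}.$$

Then $h\le\tau\rho$ and $Lh^{j+1}\le\eta$. Applying (4.2) to $(\rho/r)d$ shows that $y=x+(h/r)d$ lies in $x+\frac12A\mathcal B$. The derivatives of orders $1,\dots,j-1$ along $d$ are nonpositive, so (4.6) and Taylor's theorem give

$$-4\eta\le f(y)-f(x)\le\frac{(h/r)^j}{j!}f^{(j)}(x;d)+\eta .$$

Hence

$$-f^{(j)}(x;d)\le5\,j!\,(r/\tau)^jL\rho^{(p+1)/(j+1)}\le5\,j!\,(r/\tau)^jL\rho .$$

Choosing $\rho$ to make these bounds at most $\epsilon$ gives the evaluation count. ∎

Theorem 4.3 does not bound the cost of its oracle. Whether $Q_1,\dots,Q_4$ can all be made small with polynomial work is left open.

## 5 Implementation and Limit Points

### 5.1 Implementation Aspects

Our operation counts assume exact real arithmetic, projections and eigendecompositions. We make no claim about bit complexity.

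The initial ball can be built from any $y\in C$ with $2n$ projections, even if $C$ has empty interior. Repeat the following $n$ times, each time choosing a unit vector $u$ orthogonal to all vectors recorded so far.

- If $\mathrm P_C(y+u)=\mathrm P_C(y-u)=y$, then $u$ is orthogonal to $C-y$. Record $u$.
- Otherwise, record a nonzero vector $d=\mathrm P_C(y\pm u)-y$. It satisfies $|\langle u,d\rangle|\ge\|d\|^2>0$.

The recorded vectors are linearly independent, so those of the second kind form a basis of $\operatorname{span}(C-y)$. Together with $y$, they determine a simplex in $C$ of full dimension in the affine hull of $C$. The method can be run in that affine hull, starting from the ball inscribed in the simplex. The radius of this ball enters the bounds only logarithmically.

### 5.2 Limit Points

Our theorems bound the optimality measures, not the distance to an exact stationary point. The distinction matters because $Q_2$ is not continuous, as observed in [17, Remark 2.4]. Continuity is asserted in [8, Lemma 4.3], and it is used in [8, Theorem 4.1(iii)] to conclude that all limit points of TD are second-order stationary. The following example shows that this conclusion also fails.

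**Example 5.1.** Let

$$f(x)=x_1^4+x_1x_2-x_2^2,\qquad C=[0,1]^2.$$

On $C$, the Hessian is Lipschitz and has norm at most $13$. Thus TD with projected gradient steps of size $1/16$ satisfies the assumptions of [8].

At $x=(t,0)$ with $0<t\le\frac13$, the gradient is $(4t^3,t)$. A feasible direction with $f'(x;d)\le0$ therefore satisfies $0\le d_2\le-4t^2d_1$, and

$$f''(x;d)=12t^2d_1^2+2d_1d_2-2d_2^2\ge4t^2(1-8t^2)d_1^2 .$$

This is positive unless $d=0$. So the second-order direction of TD is zero, and TD takes the gradient step to $(t-t^3/4,0)$.

Starting from $(\frac13,0)$, the iterates converge to the origin, with $Q_2=0$ at every iterate. At the origin, the gradient vanishes and $f''(0;e_2)=-2$. The limit is not second-order stationary.

**Remark 5.1.** Exact limit points can be recovered by adding exhaustive search, though with no rate. Let $\{y^i\}$ be dense in $C$, and let $\rho\le\rho_0$. The points $x^0+(1-\rho/\rho_0)(y^i-x^0)$ are centers of balls of radius $\rho$ in $C$. Start IE, with initial radius $\rho$, at the point of least objective value among $x^0$ and those centers with $i\le\log(1/\rho)$.

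By Theorem 4.1(ii), the output values tend to $f_*$ as $\rho\to0$. Every accumulation point of the outputs is then a minimizer, and it satisfies (2.1) for all $j\le p$. This observation is only qualitative: even approximately locating a local minimizer of a quadratic function over a polytope is NP-hard [1].
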